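# The Critical Angle π/6 for Generic Singular Stochastic Markov Jump Systems with Noise in the Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract-* This paper studies singular Itô systems $E\,dx=A(r_t)x\,dt+C(r_t)x\,dw$ with Markov jumps and one Wiener process. The algebraic block of the diffusion matrix is assumed invertible, which is the generic case. Such a system generically has no Itô solution for almost every initial value. We therefore study the Itô systems obtained by replacing $E$ with $E+\varepsilon D$, where the algebraic block of $D$ is invertible, and let $\varepsilon\to0$. The outcome is governed by the largest angle $\theta$ between the real axis and an eigenvalue of the fast diffusion matrix. For $q\ge1$, the states converge in probability in $L^q(0,T)$ if $q<2\cos2\theta$ and, under a generic coupling condition, only then. The limit is explicit and independent of $D$. At $\theta=\pi/6$, for one mode with a single simple critical pair of eigenvalues, the limit in law is instead a jump diffusion driven by a $2/3$-stable process. For an open dense set of data, exponential stability in some moment holds uniformly in $\varepsilon$ if and only if $\theta<\pi/6$ and an explicit reduced system is exponentially stable in some moment.

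*Index Terms-* Singular stochastic systems; Markov jumps; impulses; singular perturbations; stable processes; stability.

## I. Introduction

Singular systems describe plants whose states obey algebraic constraints as well as differential equations. Circuits, constrained mechanisms and input-output economies are standard examples [2], [3]. When the coefficients switch at random and are perturbed by white noise, one obtains

$$E\,dx=A(r_t)x\,dt+C(r_t)x\,dw. \tag{1}$$

Zhao and Zhang [1] asked when (1) has a unique solution, and how non-impulsiveness and admissibility should depend on the diffusion term. They gave sufficient conditions for solvability, and linear matrix inequality (LMI) tests for stability under the hypothesis $\operatorname{rank}[E,C(i)]=\operatorname{rank}E$. This hypothesis says that the constraints are free of noise. Related conditions appear in [4], [5]. For constant coefficients, solvability in the Itô sense has since been characterized by Li, Nie and Wu [6] under strong regularity, and by Li, Wang and Wu [7] in general.

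However, the systems that are solvable in this sense for all initial values form a set of measure zero (Proposition 1). A noisy constraint imposes two conditions, one on the drift and one on the diffusion, and they are usually incompatible. For additive noise one can use random distributions [8], but (1) would require multiplying such a distribution by white noise. The questions of [1] thus remain for almost every system: what is its trajectory, does it have impulses, and is it stable?

In the deterministic theory, Cobb [9] explained impulses by regarding a singular system as a limit of ordinary systems with small parasitic parameters; see also [10]. We follow this idea and consider

$$(E+\varepsilon D(r_t))\,dx^\varepsilon=A(r_t)x^\varepsilon dt+C(r_t)x^\varepsilon dw,\qquad x^\varepsilon(0)=x_0. \tag{2}$$

The usual theory of singularly perturbed Itô systems does not apply to (2). There the fast diffusion carries a small factor, typically $\sqrt\varepsilon$ [11], [12], or depends only on the slow variable [13]. In (2) it dominates the fast drift.

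In this paper, the algebraic blocks $C_{22}(i)$ and $D_{22}(i)$ are invertible, and $\theta$ is the largest angle between the real axis and an eigenvalue of some $D_{22}(i)^{-1}C_{22}(i)$. We prove three results.

1. For $q\ge1$, the solutions of (2) converge in probability in $L^q(0,T)$ if $q<2\cos2\theta$. The limit satisfies the constraints given by $C$, rather than those given by $A$. Under a generic coupling condition the inequality is also necessary. In that case the system is impulse free exactly when $\theta<\pi/6$ (Theorem 1).
2. Suppose there is one mode, $\pi/6\le\theta<\pi/4$, and a single simple pair of eigenvalues attains $\theta$. Then the impulses converge to the jumps of a stable Lévy process of index $1-\tan^2\theta$. They appear on the original time scale at $\pi/6$, and on a vanishing time scale beyond it (Theorem 2).
3. For an open dense set of data, (2) is exponentially stable in some moment, uniformly in $\varepsilon$, exactly when $\theta<\pi/6$ and the reduced system is exponentially stable in some moment (Theorem 3 and Corollary 1).

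The angle has a short heuristic explanation. The residual of the constraint is $\varepsilon v$, where $v$ evolves on the time scale $\varepsilon^2$ and has tail index $\kappa=1-\tan^2\theta$. The largest spike of the residual in unit time has area of order $\varepsilon^{3-2/\kappa}$. This vanishes exactly when $\theta<\pi/6$, although the fast equation alone is almost surely stable for all $\theta<\pi/4$.

The closest probabilistic work concerns spikes in strong noise limits of one-dimensional diffusions [14], [15], where scale functions and excursion theory are available. The heavy tails here arise by the Kesten-Goldie mechanism [16]-[18]. Stable limits for sums of such recursions were obtained in [19], [20], and jump limits of other continuous multiscale diffusions are studied in [21].

Notations: $\|\cdot\|$ is the Euclidean or operator norm. For $0<p<1$ we write $[Z]_p=\mathbb E\|Z\|^p$; this quantity is subadditive, and it is submultiplicative for independent factors. For a fundamental matrix $U$, we put $U(s,\sigma)=U(s)U(\sigma)^{-1}$. The letters $K,c$ denote positive constants that may change from line to line and do not depend on $\varepsilon$ or on summation indices. The parameter $\varepsilon>0$ is always sufficiently small.

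## II. Preliminaries

Let $w$ be a scalar Wiener process. Let $r_t$ be an independent finite Markov chain with transition rates $\pi_{ij}$. Choose coordinates in which $E=\operatorname{diag}(I_{n_1},0_{n_2})$ with $n_1,n_2\ge1$, and partition all matrices accordingly. The mode $i$ is omitted when no confusion can arise. The following is assumed throughout.

**Assumption 1:** $C_{22}(i)$ and $D_{22}(i)$ are invertible for every $i$.

Put

$$M_0=\begin{bmatrix}I&-C_{12}C_{22}^{-1}\\0&D_{22}^{-1}\end{bmatrix},\qquad N_0=\begin{bmatrix}I&0\\-C_{22}^{-1}C_{21}&I\end{bmatrix},\qquad \Xi=N_0\begin{bmatrix}I\\0\end{bmatrix}.$$

Then $M_0EN_0=E$ and $(M_0DN_0)_{22}=I$. Define the remaining blocks by

$$M_0AN_0=\begin{bmatrix}\bar A&B\\ \Gamma&H\end{bmatrix},\qquad M_0CN_0=\begin{bmatrix}\bar C&0\\0&\Lambda\end{bmatrix}.$$

Thus $\bar C=C_{11}-C_{12}C_{22}^{-1}C_{21}$ and $\Lambda=D_{22}^{-1}C_{22}$. The *reduced system* is

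$$d\bar y=\bar A(r_t)\bar y\,dt+\bar C(r_t)\bar y\,dw,\qquad \bar y(0)=[I\ \ 0]x_0,\qquad \bar x(t)=\Xi(r_t)\bar y(t). \tag{3}$$

It does not depend on $D$. Let $X^\varepsilon$ and $\bar Y$ be the fundamental matrices of (2) and (3), and put $\bar X(t)=\Xi(r_t)\bar Y(t)[I\ \ 0]$.

**Proposition 1:** Every Itô solution of (1) with $Ex(0)=Ex_0$ equals $\bar x$ almost everywhere and satisfies $\Gamma(r_0)\bar y(0)=0$. Such a solution exists for all $x_0,r_0$ if and only if $\Gamma(i)=0$ for all $i$.

**Proof:** Write $x=N_0(y,u)$ and multiply (1) by $M_0$. The second block row is $0=(\Gamma y+Hu)dt+\Lambda u\,dw$. It holds exactly when $u=0$ and $\Gamma y=0$ almost everywhere. The first row is then (3), and $y$ is continuous. Both assertions follow. ∎

Define

$$\theta=\max_i\ \max_{\lambda\in\operatorname{spec}\Lambda(i)}\arccos\frac{|\operatorname{Re}\lambda|}{|\lambda|}\in[0,\pi/2].$$

When $\theta<\pi/4$, put $\kappa=1-\tan^2\theta\in(0,1]$. Since $\cos2\theta=\kappa/(2-\kappa)$, for $q\ge1$ we have

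$$q<2\cos2\theta\iff\theta<\pi/4\ \text{ and }\ \kappa>\frac{2q}{q+2}. \tag{4}$$

**Definition 1:** System (2) is *$q$-impulse free* if, for all $x_0,r_0$ and all $T,\eta>0$,

$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\ \mathbb P\Big(\sup_{0\le t\le T-\delta}\int_t^{t+\delta}\|x^\varepsilon(s)\|^qds>\eta\Big)=0.$$

For $q=1$ we say *impulse free*: no mass concentrates on vanishing time intervals.

**Definition 2:** For $p>0$, system (2) is *uniformly $p$-stable* if $\mathbb E\|X^\varepsilon(t)\|^p\le Ke^{-ct}$ for all $t\ge0$, all $r_0$ and all small $\varepsilon$. System (3) is *$p$-stable* if $\bar Y$ satisfies such a bound.

In the rest of this section the mode is fixed.

**Lemma 1:** There are $M_\varepsilon=M_0+O(\varepsilon)$ and $N_\varepsilon=N_0+O(\varepsilon)$ such that $M_\varepsilon(E+\varepsilon D)N_\varepsilon=\operatorname{diag}(I,\varepsilon I)$ and $M_\varepsilon CN_\varepsilon$ is block diagonal.

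**Proof:** After applying $M_0$ and $N_0$, multiply both $E+\varepsilon D$ and $C$ on the left by $\begin{bmatrix}I&P_1\\P_2&I\end{bmatrix}$ and on the right by $\begin{bmatrix}I&P_3\\P_4&I\end{bmatrix}$. At $\varepsilon=0$ and $P_j=0$, the linearization of the four off-diagonal blocks in the $P_j$ is

$$(P_3,\ P_2,\ \bar CP_3+P_1\Lambda,\ P_2\bar C+\Lambda P_4).$$

This map is invertible. The implicit function theorem gives $P_j=O(\varepsilon)$ for which the four blocks vanish. The diagonal blocks of the leading matrix are then $I+O(\varepsilon)$ and $\varepsilon(I+O(\varepsilon))$. A block diagonal left factor $I+O(\varepsilon)$ normalizes them. ∎

Write $x^\varepsilon=N_\varepsilon(y,\varepsilon v)$. Introduce the fast time $s=t/\varepsilon^2$ and the Wiener process $W_s=w(\varepsilon^2s)/\varepsilon$. Then (2) becomes

$$\begin{aligned}dy&=(\varepsilon^2\bar A_\varepsilon y+\varepsilon^3B_\varepsilon v)\,ds+\varepsilon\bar C_\varepsilon y\,dW,\\ dv&=(\Gamma_\varepsilon y+\varepsilon H_\varepsilon v)\,ds+\Lambda_\varepsilon v\,dW,\end{aligned} \tag{5}$$

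where the subscript $\varepsilon$ indicates a perturbation of order $O(\varepsilon)$. Let $U$ be the fundamental matrix of (5). At $\varepsilon=0$ it equals

$$U^0(s)=\begin{bmatrix}I&0\\V(s)\Gamma&\Phi(s)\end{bmatrix},\qquad \Phi(s)=e^{\Lambda W_s-\Lambda^2s/2},\qquad V(s)=\int_0^s\Phi(s,\sigma)\,d\sigma.$$

If $\Psi$ is the fundamental matrix of the first equation of (5) with $B_\varepsilon=0$, then

$$y(s)=\Psi(s)y(0)+\varepsilon^3\int_0^s\Psi(s,\sigma)B_\varepsilon v(\sigma)\,d\sigma. \tag{6}$$

We use two standard facts about linear Itô equations with bounded coefficients on a bounded interval. The suprema of the fundamental matrix and of its inverse have bounded moments of all orders. An $O(\varepsilon)$ change of the coefficients changes these matrices by $O(\varepsilon)$ in the corresponding norms.

**Lemma 2:** Let $\theta<\pi/4$ and $0<p<\kappa$. Let $L$ be an integer with $1\le L\le\varepsilon^{-p/4}$.

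(i) For integers $k\ge0$,

$$\Big[\sup_{k\le s\le k+1}\|\Phi(s)\|\Big]_p\le Ke^{-ck},\qquad \Big[\sup_{k\le s\le k+1}\|V(s)\|\Big]_p\le K.$$

(ii) $\big[\sup_{s\le L}\|U(s)-U^0(s)\|\big]_p\le KL^2\varepsilon^p$.

(iii) There is an integer $L_0$, independent of $\varepsilon$, for which the following holds when $L\ge L_0$. Let $\Omega_j$ be decreasing events, with $\Omega_j$ determined by $W$ up to time $jL$. If $\mathbb E(\|y(jL)\|^p;\Omega_j)\le a$ for $j\le k$, then

$$\mathbb E(\|v(kL)\|^p;\Omega_k)\le2^{-k}\|v(0)\|^p+Ka.$$

**Proof:** (i) For an eigenvalue $\lambda=\alpha+\mathrm i\beta$ of $\Lambda$,

$$\mathbb E\big|e^{\lambda W_s-\lambda^2s/2}\big|^p=\exp\Big(\tfrac12p\alpha^2\big(p-1+\beta^2/\alpha^2\big)s\Big). \tag{7}$$

This decays exponentially for every $p<\kappa$. Jordan blocks contribute factors polynomial in $s$ and $W_s$, which Hölder's inequality absorbs. Hence $[\Phi(k)]_p\le Ke^{-ck}$. Moreover,

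$$V(k)=\sum_{j<k}\Phi(k,j+1)\int_j^{j+1}\Phi(j+1,\sigma)\,d\sigma.$$

The two factors in each term are independent, so $[V(k)]_p\le K$. Independence of the increments on $[k,k+1]$ extends both bounds to the suprema.

(ii) For $k\le s\le k+1$,

$$U(s)-U^0(s)=(U-U^0)(s,k)\,U(k)+\sum_{j<k}U^0(s,j+1)\,(U-U^0)(j+1,j)\,U(j).$$

The factors in each term are independent. Call the left side of (ii) $m$. By (i), $[\sup_{s\le L}\|U^0(s)\|]_p\le KL$ and $[U(j)]_p\le K+m$. Therefore $m\le KL^2\varepsilon^p(K+m)$. Since $m$ is finite and $L^2\varepsilon^p\to0$, (ii) follows.

(iii) By (i) and (ii), $[U_{21}(L)]_p\le K$, and $[U_{22}(L)]_p\le1/2$ for $L\ge L_0$. Apply these bounds on successive intervals of length $L$. ∎

We shall also use two known results. The first is the planar case of the main theorem of [18], together with Goldie's formula for the tail constant [17].

**Lemma 3 [17], [18]:** Let $(M,Q)$ be a random pair in $\mathbb C^*\times\mathbb C$, and let $0<\kappa<1$. Suppose that:

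- $\mathbb E|M|^\kappa=1$, $\mathbb E|M|^\kappa\big|\log|M|\big|<\infty$ and $\mathbb E|Q|^\kappa<\infty$;
- the support of $M$ generates a dense subgroup of $\mathbb C^*$;
- no $z\in\mathbb C$ satisfies $Mz+Q=z$ almost surely.

Let $G=Q+MG'$, where $G'$ has the law of $G$ and is independent of $(M,Q)$. As $t\to\infty$, the measures $t^\kappa\mathbb P(G/t\in dz)$ converge weakly, outside every disc centered at $0$, to a positive multiple of $|z|^{-2-\kappa}dz$. Furthermore,

$$\lim_{t\to\infty}t^\kappa\mathbb P(|G|>t)=\frac{\mathbb E(|G|^\kappa-|G-Q|^\kappa)}{\kappa\,\mathbb E|M|^\kappa\log|M|}>0.$$

**Lemma 4 [22, Theorem 5.4]:** For each $\varepsilon$, let $y_{j+1}=(I+\Delta_j)y_j+e_j$ be an adapted matrix recursion, with $\Delta_j$ identically distributed and independent of the past. Let $n_\varepsilon\to\infty$ and $y_0\to z_0$. Suppose that $\sum_{j<\lfloor tn_\varepsilon\rfloor}\Delta_j$ converges in law to a Lévy process $\Sigma$, and that $\sum_{j\le Tn_\varepsilon}\|e_j\|\to0$ in probability for every $T$. Then $y_{\lfloor tn_\varepsilon\rfloor}$ converges in law, in the Skorokhod topology, to the solution of $dz=(d\Sigma)\,z(t-)$, $z(0)=z_0$.

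The condition imposed on the integrators in [22] holds here because the truncated steps have mean and variance $O(1/n_\varepsilon)$. For such random walks, convergence at $t=1$ already implies convergence as processes [23].

## III. Solvability and non-impulsiveness

We first prove convergence below the threshold, and then show that spikes prevent it at and above the threshold.

**Lemma 5:** Let $\theta<\pi/4$, $q\ge1$, $2q/(q+2)<p<\kappa$ and $T>0$. For every initial mode,

$$\sup_{t\le T}[X^\varepsilon(t)]_p\le K,\qquad [X^\varepsilon(T)-\bar X(T)]_p\to0,\qquad \mathbb E\|X^\varepsilon-\bar X\|_{L^q(0,T)}^p\to0.$$

**Proof:** First fix the mode and let $\|x_0\|\le1$. Then $y(0)=[I\ \ 0]x_0+O(\varepsilon)$ and $v(0)=O(1/\varepsilon)$. Put

$$k_0=\lceil T/(L_0\varepsilon^2)\rceil,\qquad I_k=[kL_0,(k+1)L_0],\qquad a=\mathbb E\sup_{s\le k_0L_0}\|y(s)\|^p<\infty.$$

Lemma 2-(iii), with $L=L_0$ and every $\Omega_j$ the whole space, gives

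$$\mathbb E\sup_{I_k}\|v\|^p\le K(a+2^{-k}\varepsilon^{-p}),\qquad k<k_0. \tag{8}$$

Uniformly in $s\le k_0L_0$, the contribution of $I_k$ to the last term of (6) is at most $K\varepsilon^3$ times the product of

$$\sup_{(k+1)L_0\le s\le k_0L_0}\|\Psi(s,(k+1)L_0)\|,\qquad \sup_{\sigma,s\in I_k}\|\Psi(s,\sigma)\|\,\|U(\sigma,kL_0)\|,\qquad \|(y,v)(kL_0)\|.$$

These three factors are independent, and the first two have bounded means. Summing over $k$ yields

$$\mathbb E\sup_{s\le k_0L_0}\|y(s)-\Psi(s)y(0)\|^p\le K(\varepsilon^{3p-2}a+\varepsilon^{2p}). \tag{9}$$

Since $p>2/3$, this first gives $a\le K$, and then shows that the left side of (9) tends to zero. Also $\Psi(t/\varepsilon^2)\to\bar Y(t)$ uniformly on $[0,T]$ in mean square.

For $u(t)=\varepsilon v(t/\varepsilon^2)$, (8) gives

$$[u(t)]_p\le K\big(\varepsilon^p+2^{-t/(L_0\varepsilon^2)}\big),\qquad \mathbb E\|u\|^p_{L^q(0,T)}\le K\varepsilon^{p+2p/q}(\varepsilon^{-2}+\varepsilon^{-p}).$$

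The last bound tends to zero because $p>2q/(q+2)$. Since $x^\varepsilon=N_\varepsilon(y,u)$, the lemma holds for a fixed mode.

Now condition on the chain, and let $J$ be its number of jumps in $[0,T]$. Almost surely $T$ is not a jump time. Conditionally, $X^\varepsilon$ is a product of independent fixed-mode factors. The matrix $\bar X$ is the product of their limits, because $[I\ \ 0]\Xi(i)=I$. Replacing one factor at a time proves both limits conditionally. All the conditional moments involved are bounded by $K^{J+1}$. As $J$ is dominated by a Poisson variable, dominated convergence completes the proof. ∎

For $\theta<\pi/4$, let $\lambda=\alpha+\mathrm i\beta$ be an eigenvalue attaining $\theta$, so that $\kappa=1-\beta^2/\alpha^2$. Put $\phi_s=e^{\lambda W_s-\lambda^2s/2}$ and consider

$$d\zeta=ds+\lambda\zeta\,dW,\qquad\text{that is,}\qquad \zeta_s=\phi_s\Big(\zeta_0+\int_0^s\phi_\sigma^{-1}d\sigma\Big). \tag{10}$$

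**Lemma 6:** There is $c>0$ such that, for all large $R$, all $L\ge(\log R)^2$ and all $\zeta_0\in\mathbb C$,

$$\mathbb P\Big(\sup_{s\le L}|\zeta_s|\ge R\Big)\ge c\min(1,LR^{-\kappa}).$$

**Proof:** Put $b=\kappa\alpha^2/2$, $a=4e/b$ and $h=\log(2R/a)$. Then $\xi_s:=\log|\phi_s|=\alpha W_s-bs$.

We make successive trials. In each trial, first wait until $|\zeta|\ge a$. Then restart the clock and $\xi$, and run until $\xi_s$ hits either the level $h$ (success) or the line $-1+bs/2$ (failure).

Since $\operatorname{Re}\zeta_s-s$ is a martingale, the wait has conditional mean at most $2a$. The run has conditional mean at most $2/(3b)$, and it lasts at most $2(h+1)/b\le L/2$. During a run, (10) gives

$$|\zeta_s|\ge e^{\xi_s}(a-2e/b)=ae^{\xi_s}/2.$$

Thus a success gives $|\zeta|\ge R$.

The process $e^{\kappa\xi_s}$ is an exponential martingale. Under the associated change of measure, $\xi$ has drift $b$ and stays above the line forever with probability $1-e^{-\kappa/2}$. Each run therefore succeeds with conditional probability at least $e^{-\kappa h}(1-e^{-\kappa/2})\ge cR^{-\kappa}$.

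Let $m$ be the probability that some run starting before $L/2$ succeeds. By Markov's inequality there is $c'>0$ such that, for $j\le c'L$, the $j$th run starts before $L/2$ with probability at least $1/2$. Decomposing according to the first success gives

$$m\ge\lfloor c'L\rfloor\,(1/2-m)\,cR^{-\kappa}.$$

Hence either $m\ge1/4$ or $m\ge cLR^{-\kappa}$. ∎

Necessity requires that the slow state excite an extremal eigenvalue.

**Assumption 2:** In some mode $i$, an eigenvalue of $\Lambda(i)$ attaining $\theta$ has a left eigenvector $\ell$ with $\ell\,\Gamma(i)\ne0$.

This holds whenever all pairs $(\Lambda(i),\Gamma(i))$ are controllable, so it is generic.

**Theorem 1:** Let $1\le q<\infty$ and consider the following statements.

(i) $q<2\cos2\theta$.

(ii) For all $x_0,r_0,T$, we have $\|x^\varepsilon-\bar x\|_{L^q(0,T)}\to0$ in probability.

(iii) System (2) is $q$-impulse free.

Under Assumption 1, (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If Assumption 2 also holds, the three statements are equivalent. In particular, the system is then impulse free if and only if $\theta<\pi/6$.

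**Proof:** Lemma 5 and (4) give (i) $\Rightarrow$ (ii). Since $\bar x$ is locally bounded, (ii) implies (iii).

Now suppose that (iii) holds and $q\ge2\cos2\theta$. Start the chain in the mode of Assumption 2. It stays there on $[0,1]$ with positive probability, independently of $w$. Hence (iii), with $T=1$, also holds for this fixed mode. We derive a contradiction.

The coefficients of (5) are bounded uniformly in $\varepsilon$, both in the variables $(y,v)$ and in the variables $(y,\varepsilon v)$. So there is $s_0>0$, independent of $\varepsilon$, with the following property in either set of variables.

(P) After any finite stopping time, the transition matrix stays within $1/4$ of $I$ for a fast time $s_0$, with conditional probability at least $1/2$.

*Case 1: $\theta<\pi/4$.* By (4), $\kappa(1+2/q)\le2$. Normalize $\|\ell\|=1$. Choose a closed ball $\mathcal B$, with center $y_*$, on which $|\ell\Gamma y|\ge g>0$. Take $x_0=\Xi y_*$, so that $y(0)\to y_*$ and $v(0)=O(1)$.

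Up to the original time $t_0$, the last term of (6) is bounded by

$$K\sup\|\Psi(s,\sigma)\|\int_0^{t_0}\|x^\varepsilon\|dt.$$

By (iii) and Hölder's inequality, we can therefore fix $t_0\in(0,1/2)$ such that, for all small $\varepsilon$,

$$\mathbb P\big(y\text{ reaches }\partial\mathcal B\text{ by the fast time }t_0/\varepsilon^2\big)\le1/4. \tag{11}$$

Put

$$p=0.99\kappa,\qquad L=\lceil\varepsilon^{-\kappa/8}\rceil. \tag{12}$$

Let $R=\eta\varepsilon^{-1-2/q}$, with $\eta>0$ to be chosen. Let $\tau$ be the first fast time at which $y\in\partial\mathcal B$ or $\|v\|=R$, and set $\Omega_j=\{\tau>jL\}$. Lemma 2-(iii) gives $\mathbb E(\|v(jL)\|^p;\Omega_j)\le K$.

On $\Omega_j$, compare $v$ on $[jL,(j+1)L]$ with the second component $v^0$ of $U^0(s,jL)(y,v)(jL)$. The process $\ell v^0/(\ell\Gamma y(jL))$ solves (10). By Lemma 6, $\|v^0\|$ reaches $2R$ on this interval with conditional probability at least $m:=cLR^{-\kappa}$. Here $c$ does not depend on $\eta$.

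By Lemma 2-(ii) and Markov's inequality,

$$\mathbb P\big(\Omega_j\cap\{\sup\|v-v^0\|>R\}\big)\le KL^2\varepsilon^pR^{-p}=o(m),$$

uniformly in $j$. Indeed, $1+2/q\le3$ gives $L\varepsilon^pR^{\kappa-p}=O(\varepsilon^{0.8\kappa})$. It follows that

$$\mathbb P(\Omega_{j+1})\le(1-m)\mathbb P(\Omega_j)+o(m),$$

and so $\mathbb P(\Omega_j)\le e^{-mj}+o(1)$. Since $m\ge c\eta^{-\kappa}L\varepsilon^2$,

$$\limsup_{\varepsilon\to0}\mathbb P(\tau>t_0/\varepsilon^2)\le\exp(-c\eta^{-\kappa}t_0).$$

Choose $\eta$ so small that the right side is below $1/4$. By (11), with probability at least $1/2$ we have $\tau\le t_0/\varepsilon^2$, $y(\tau)\in\mathcal B$ and $\|v(\tau)\|=R$.

By (P), with probability at least $1/4$ we then have $\|v\|\ge R/2$ on a subinterval of $[0,1]$ of length $s_0\varepsilon^2$ in the original time. The integral of $\|x^\varepsilon\|^q$ over this interval is at least

$$c\,\varepsilon^2(\varepsilon R)^q=c\,\eta^q.$$

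This contradicts (iii).

*Case 2: $\theta\ge\pi/4$.* Here any mode attaining $\theta$ can be used, and Assumption 2 is not needed. Let $\tilde U$ be the fundamental matrix of (5) in the variables $(y,\varepsilon v)$. Its equation is an $O(\varepsilon)$ perturbation of the equation of $\tilde U^0=\operatorname{diag}(I,\Phi)$.

Put $l=\log(1/\varepsilon)$ and $\rho_0=\max_\lambda\operatorname{Re}(-\lambda^2/2)\ge0$. Define $\rho$ and $\mu$ as follows.

- If $\rho_0>0$, let $\rho=\rho_0$ and $\mu=0$.
- If $\rho_0=0$, choose an eigenvalue with $\operatorname{Re}\lambda^2=0$ whose real part $\alpha$ has the largest modulus. Then $\alpha\ne0$. Let $\rho=1/l$ and $\mu=\rho/\alpha$.

In both cases $\max_\lambda\operatorname{Re}(\lambda\mu-\lambda^2/2)=\rho$ for small $\varepsilon$. Let $L=\lceil4l/\rho\rceil\le5l^2$.

For every fixed $c_1>0$, Brownian scaling shows that the event $\{\sup_{s\le L}|W_s-\mu s|\le c_1l\}$ has probability bounded away from zero. On this event the Jordan factors are bounded by powers of $l$. If $c_1$ is small enough, we therefore have on it

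$$\|\tilde U^0(k,j)\|\le\varepsilon^{-1/8}e^{\rho(k-j)}\quad(0\le j\le k\le L),\qquad \|\tilde U^0(L)\|\ge\varepsilon^{1/8}e^{\rho L}.$$

With probability $1-O(L\varepsilon)$, all differences $(\tilde U-\tilde U^0)(j+1,j)$ with $j<L$ have norm at most $\varepsilon^{1/2}$. Expanding the product of the $L$ steps in these differences gives

$$\|\tilde U(L)-\tilde U^0(L)\|\le\varepsilon^{-1/8}e^{\rho L}\big((1+\varepsilon^{3/8})^L-1\big)\le2L\varepsilon^{1/4}e^{\rho L}.$$

Since $e^{\rho L}\ge\varepsilon^{-4}$, we obtain

$$\mathbb P\big(\|X^\varepsilon(\varepsilon^2L)\|\ge\varepsilon^{-3}\big)\ge c. \tag{13}$$

Along a sequence $\varepsilon\to0$, some fixed column of $X^\varepsilon$ thus has norm at least $c\varepsilon^{-3}$ with probability bounded below. By (P), such a bound persists for a time $s_0\varepsilon^2$, again with probability bounded below. This contradicts (iii). ∎

**Remark 1:** Convergence in law in $L^q(0,T)$ to any limit, for all initial data and all $T$, implies (iii). Indeed, the supremum in Definition 1 is continuous on $L^q$ and tends to zero with $\delta$. Thus, under Assumption 2, replacing $\bar x$ by another $L^q$ process cannot improve the threshold.

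**Remark 2:** We have $\theta=0$ if there is only one constraint. The same is true in every dimension for the choice $D(i)=C(i)$. Hence every system (1) with invertible $C_{22}(i)$ has a regularization converging to $\bar x$. When $\theta=0$ and Assumption 2 holds, convergence takes place for all $1\le q<2$ and fails at $q=2$, the exponent required by the Itô integral.

## IV. Impulses at and beyond the critical angle

In this section there is one mode and $\pi/6\le\theta<\pi/4$, so that $0<\kappa\le2/3$.

**Assumption 3:** The angle $\theta$ is attained only by one conjugate pair $\lambda,\bar\lambda$, and these eigenvalues are simple.

Let $\Pi$ be the spectral projection of $\Lambda$ for $\lambda$, and put $F=B\Pi\Gamma$. Take $p$ and $L$ from (12), and set

$$R=\varepsilon^{-3},\qquad n_\varepsilon=R^\kappa/L.$$

Then $n_\varepsilon\to\infty$, $n_\varepsilon R^{-p}\to0$ and $LR^{-p}\to0$. Let $Z_s=\int_0^s\zeta_\sigma d\sigma$, where $\zeta$ solves (10) with $\zeta_0=0$. The proof of the next lemma uses the device of telescoping characteristic functions, as in [20].

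**Lemma 7:** There is $c_*>0$ such that, for every $\omega\in\mathbb C$,

$$\mathbb E\exp\big(\mathrm i\operatorname{Re}(\bar\omega Z_L/R)\big)=1-\frac{c_*|\omega|^\kappa+o(1)}{n_\varepsilon}.$$

**Proof:** Let $G_s=\int_0^s\phi_\sigma d\sigma$. For any $h>0$ we have $G_\infty=G_h+\phi_hG'$, where $G'$ is a copy of $G_\infty$ independent of $(\phi_h,G_h)$.

The group generated by the support of $\phi_h$ contains the spiral $\{e^{\lambda t}:t\in\mathbb R\}$ and the rotation by $\beta|\lambda|^2h/(2\alpha)$. Fix $h$ so that this angle is an irrational multiple of $\pi$. The group is then dense in $\mathbb C^*$. An almost sure identity $\phi_hz+G_h=z$ is impossible, since $\mathbb E\phi_h=1$ and $\mathbb EG_h=h$. By (7), Lemma 3 applies. As $\kappa<1$, integrating its tail asymptotics gives, with $c_0>0$,

$$\mathbb E\min(1,|G_\infty|/t)\le Kt^{-\kappa},\qquad 1-\mathbb Ee^{\mathrm i\operatorname{Re}(\bar zG_\infty)}\sim c_0|z|^\kappa\quad(z\to0). \tag{14}$$

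Let $\zeta_0^*$ be a copy of $G_\infty$ independent of $W$. Time reversal shows that $(\phi_s,\zeta_s)$ and $(\phi_s,G_s)$ have the same law. Hence $\zeta_s^*=\phi_s\zeta_0^*+\zeta_s$ is a stationary solution of (10). Put

$$\mathcal I(s,s')=\int_s^{s'}\zeta^*_\sigma d\sigma=\zeta_0^*(G_{s'}-G_s)+Z_{s'}-Z_s.$$

Let $f(z)=\exp(\mathrm i\operatorname{Re}(\bar\omega z/R))$ and $\psi_k=\mathbb Ef(\mathcal I(0,kh))$. Stationarity gives

$$\psi_k-\psi_{k-1}=\mathbb E\big[\big(f(\mathcal I(0,h))-1\big)\,f(\mathcal I(h,kh))\big].$$

Deleting $Z_h$ from the first factor costs $O(1/R)=o(R^{-\kappa})$. By (14), deleting $Z_{kh}-Z_h$ from the second factor then costs at most

$$KR^{-\kappa}\,\mathbb E\big[|G_h|^\kappa\min(1,|Z_{kh}-Z_h|/R)\big].$$

This is $o(R^{-\kappa})$ uniformly for $kh\le L$, by the Cauchy-Schwarz inequality and the bound $[Z_{kh}/R]_p\le KLR^{-p}$ from Lemma 2-(i). What remains is the expectation of

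$$f(\zeta_0^*G_{kh})-f\big(\zeta_0^*(G_{kh}-G_h)\big).$$

Take its conditional expectation given $W$ and multiply by $R^\kappa$. By (14), the result is bounded by $K|G_h|^\kappa$. As $R,k\to\infty$, it converges to

$$-c_0|\omega|^\kappa\big(|G_\infty|^\kappa-|G_\infty-G_h|^\kappa\big).$$

Use dominated convergence and sum over $k\le k_1=\lfloor L/h\rfloor$. This gives the asserted expansion for $\psi_{k_1}$, with

$$c_*=c_0h^{-1}\,\mathbb E\big(|G_\infty|^\kappa-|G_\infty-G_h|^\kappa\big).$$

By Lemma 3, $c_*>0$. Finally, $[\mathcal I(0,k_1h)-Z_L]_p\le K$ by Lemma 2-(i). Replacing $\mathcal I(0,k_1h)$ with $Z_L$ therefore costs $O(R^{-p})=o(1/n_\varepsilon)$. ∎

**Theorem 2:** Suppose there is one mode, $\pi/6\le\theta<\pi/4$, and Assumptions 1 and 3 hold. Let $S$ be a complex Lévy process, independent of $w$, with

$$\mathbb Ee^{\mathrm i\operatorname{Re}(\bar\omega S_t)}=e^{-c_*t|\omega|^\kappa}.$$

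Put $\chi=1$ if $\theta=\pi/6$ and $\chi=0$ otherwise. Then the finite-dimensional distributions of $X^\varepsilon(\varepsilon^{2-3\kappa}t)$, $t>0$, converge to those of $\Xi z(t)[I\ \ 0]$, where

$$dz=\chi(\bar Az\,dt+\bar Cz\,dw)+2\operatorname{Re}(F\,dS_t)\,z(t-),\qquad z(0)=I. \tag{15}$$

At $\theta=\pi/6$ there is no change of time, and $S$ is $2/3$-stable.

**Proof:** Use (5) with matrix-valued $y$ and $v$, where $y(0)\to[I\ \ 0]$ and $v(0)=O(1/\varepsilon)$. The original time $\varepsilon^{2-3\kappa}t$ corresponds to $tn_\varepsilon$ blocks of fast length $L$.

*Step 1: one block.* The quantity $\sup_{s\le L}\|\Psi(L,s)-I\|$ is $O(\varepsilon\sqrt L)$ in every moment norm. In (6), replace $\Psi(L,\sigma)B_\varepsilon$ by $B$, and $U$ by $U^0$. Lemma 2 and Hölder's inequality, with an exponent between $p$ and $\kappa$, give

$$U_{11}(L)=\Psi(L)+\varepsilon^3B\int_0^LV(s)\,ds\ \Gamma+\mathcal R_1,\qquad U_{12}(L)=\varepsilon^3B\int_0^L\Phi(s)\,ds+\mathcal R_2,$$

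with $[\mathcal R_1]_p+[\mathcal R_2]_p\le K\varepsilon^{4p}L^3$. Since $\varepsilon^pL^3\to0$, both $[\mathcal R_1]_p$ and $[U_{12}(L)]_p$ are $O(R^{-p})=o(1/n_\varepsilon)$.

Next,

$$\int_0^LV(s)\,ds=2\operatorname{Re}(Z_L\Pi)+\mathcal R_3,$$

where $\mathcal R_3$ comes from the other eigenvalues. Apply Lemma 2-(i) on their invariant subspace. It gives $[\mathcal R_3]_{p_1}\le KL$ for some $p_1\in(\kappa,1)$. Hence $[\varepsilon^3\mathcal R_3]_{p_1}=o(1/n_\varepsilon)$.

*Step 2: the recursion.* The matrices $y_j=y(jL)$ satisfy $y_{j+1}=(I+\Delta_j)y_j+e_j$. Here the $\Delta_j$ are independent copies of

$$\Psi(L)-I+2\operatorname{Re}(FZ_L/R),$$

and $e_j$ collects the terms containing $\mathcal R_1$, $\mathcal R_3$ and $U_{12}$.

Fix $\Theta>1$ and let $\Omega_j=\{\max_{k\le j}\|y_k\|\le\Theta\}$. Lemma 2-(iii) gives

$$\mathbb E(\|v(jL)\|^p;\Omega_j)\le K(\Theta^p+2^{-j}\varepsilon^{-p}). \tag{16}$$

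By independence of the blocks, Step 1 and (16), $\sum_{j\le Tn_\varepsilon}\|e_j\|1_{\Omega_j}\to0$ in probability for every $T$.

*Step 3: the driving process.* A block has original length $d_\varepsilon=\varepsilon^2L$. The matrix $\Psi(L)-I$ differs from $\bar A_\varepsilon d_\varepsilon+\bar C_\varepsilon w(d_\varepsilon)$ by a term whose mean and second moment are $O(d_\varepsilon^2)$. The partial sums of its copies therefore converge to $\chi(\bar At+\bar Cw(t))$. By Lemma 7, the partial sums of the copies of $Z_L/R$ converge to $S$.

Any joint limit of these two random walks is a Lévy process. Its first component is continuous and its second has no Gaussian part, so they are independent by the Lévy-Itô decomposition. This identifies the limit of the partial sums of the $\Delta_j$.

*Step 4: conclusion.* Apply Lemma 4 with the errors $e_j1_{\Omega_j}$. The resulting recursion agrees with $y_j$ until its norm first exceeds $\Theta$. Letting $\Theta\to\infty$ shows that $y_{\lfloor tn_\varepsilon\rfloor}$ converges in law to $z(t)[I\ \ 0]$. This limit has no fixed discontinuities.

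For fixed $t>0$ and $j=\lfloor tn_\varepsilon\rfloor$, (16) shows that $v(jL)$ is bounded in probability. By Lemma 2, the change of $y$ over the last incomplete block tends to zero in probability, and so does $\varepsilon v$ at its end. This proves the theorem. ∎

## V. Stability

Under Assumption 1, system (2) is not mean square stable for any small $\varepsilon$. Indeed, in a fixed mode the generator of $\mathbb E(\tilde U\otimes\tilde U)$ tends to $\operatorname{diag}(0,\Lambda)\otimes\operatorname{diag}(0,\Lambda)$, which has the eigenvalue $|\lambda|^2>0$. The resulting growth rate, of order $\varepsilon^{-2}$, exceeds the rate at which the chain leaves the mode. This is why Definition 2 allows fractional moments.

**Theorem 3:** Let Assumption 1 hold.

(i) If $\theta<\pi/6$ and $0<p<\kappa$, then (2) is uniformly $p$-stable if and only if (3) is $p$-stable.

(ii) Suppose either that $\theta\ge\pi/4$, or that $\pi/6<\theta<\pi/4$ and some mode attaining $\theta$ satisfies Assumption 3 with $\operatorname{tr}F\ne0$. Then (2) is not uniformly $p$-stable for any $p>0$.

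**Proof:** (i) Apply Lemma 5 with $q=1$ and an exponent in $(\max(p,2/3),\kappa)$. By Jensen's inequality, its conclusions hold for the given $p$.

If (3) is $p$-stable, choose $T$ with $[\bar X(T)]_p\le1/4$ for every initial mode. Then $[X^\varepsilon(T)]_p\le1/2$ for all small $\varepsilon$. The Markov property gives

$$[X^\varepsilon(kT+t)]_p\le K2^{-k},\qquad 0\le t\le T.$$

Conversely, a uniform exponential bound passes to the limit $\bar X(t)$, and $\|\bar Y(t)\|\le\|\bar X(t)\|$.

(ii) Start the chain in the mode in question. On a time interval of vanishing length it stays there with probability tending to one. If $\theta\ge\pi/4$, the assertion therefore follows from (13).

In the other case, suppose that (2) is uniformly $p$-stable. Theorem 2 and Fatou's lemma give

$$\sup_{t>0}\mathbb E\|z(t)\|^p<\infty, \tag{17}$$

where $z$ solves (15) with $\chi=0$. The process $S$ is symmetric and has index less than one, so it is the sum of its jumps. Hence

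$$\log|\det z(t)|=\sum_{s\le t}\log\big|\det\big(I+2\operatorname{Re}(F\Delta S_s)\big)\big|.$$

Let $\mu_k(\varphi)$ be the eigenvalues of $2\operatorname{Re}(e^{\mathrm i\varphi}F)$. Integrate against the Lévy measure in polar coordinates and pair opposite jumps. The mean of $\log|\det z(1)|$ is then a positive multiple of

$$\int_0^\pi\sum_k\int_0^\infty\log\big|1-\mu_k(\varphi)^2x^2\big|\,\frac{dx}{x^{1+\kappa}}\,d\varphi.$$

The integrals converge absolutely, also before pairing, because $\big|1-|\mu|x\big|\le|1+\mu x|\le1+|\mu|x$. Since $|1-\mu^2x^2|\ge\big|1-|\mu|^2x^2\big|$, the inner integral is at least

$$|\mu_k|^\kappa\int_0^\infty\log|1-x^2|\,\frac{dx}{x^{1+\kappa}}=|\mu_k|^\kappa\,\frac\pi\kappa\cot\frac{\pi\kappa}2.$$

Moreover, $\sum_k\mu_k(\varphi)=2\operatorname{Re}(e^{\mathrm i\varphi}\operatorname{tr}F)\ne0$ for almost every $\varphi$. The mean is therefore positive. By the strong law of large numbers, $\|z(t)\|\to\infty$ almost surely. This contradicts (17). ∎

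**Corollary 1:** There is an open dense set of data $(A(i),C(i),D(i))_i$ on which the following are equivalent.

(i) System (2) is uniformly $p$-stable for some $p>0$.

(ii) $\theta<\pi/6$, and (3) is $p$-stable for some $p>0$.

**Proof:** Take the data for which Assumption 1 holds, $\theta\ne\pi/6$, and in every mode:

- $\Lambda$ has simple eigenvalues;
- distinct nonreal conjugate pairs have distinct angles;
- $\operatorname{tr}(B\Pi\Gamma)\ne0$ for the spectral projection $\Pi$ of every eigenvalue.

These conditions are open. They are dense because $\Lambda$ can be varied freely through $C_{22}$, and $B,\Gamma$ can then be varied freely through $A$. Both kinds of $p$-stability persist when $p$ decreases, so Theorem 3 gives the equivalence. ∎

**Corollary 2:** Let Assumption 1 hold and $\theta<\pi/6$. The limit $\bar x$ is exponentially stable in the mean square if and only if there are $Q(i)>0$ with

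$$\bar A^T(i)Q(i)+Q(i)\bar A(i)+\bar C^T(i)Q(i)\bar C(i)+\sum_j\pi_{ij}Q(j)<0\quad\text{for all }i. \tag{18}$$

In that case (2) is uniformly $p$-stable for every $0<p<\kappa$.

**Proof:** The first assertion is the classical coupled Lyapunov criterion [24], applied to (3). The second follows from Jensen's inequality and Theorem 3-(i). ∎

**Remark 3:** Theorem 3-(ii) rules out bounds that are uniform in $\varepsilon$. It makes no claim about the almost sure growth rate at a fixed $\varepsilon$.

## VI. Examples

**Example 1:** Take the catalytic cracking data of [1, Example 1], and add noise of intensity $\gamma\ne0$ to the constraint:

$$A(1)=\begin{bmatrix}-0.5&0.7\\0.4&0.5\end{bmatrix},\quad A(2)=\begin{bmatrix}-0.2&0.1\\0.3&0.2\end{bmatrix},\quad C(1)=\begin{bmatrix}0.4&0.2\\0&\gamma\end{bmatrix},\quad C(2)=\begin{bmatrix}0.3&0.2\\0&\gamma\end{bmatrix}.$$

By Proposition 1 there is no nonzero Itô solution. Since $\theta=0$, every regularization with $D_{22}(i)\ne0$ converges to (3), with

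$$\bar A(1)=-0.5-0.08/\gamma,\quad \bar A(2)=-0.2-0.06/\gamma,\quad \bar C(1)=0.4,\quad \bar C(2)=0.3.$$

For $\gamma=0.1$, (18) holds with $Q(1)=Q(2)=1$. For $\gamma=-0.1$, the numbers $\bar A(i)-\bar C(i)^2/2$ are $0.22$ and $0.355$, so every nonzero limit trajectory grows exponentially almost surely.

**Example 2:** Take one mode, with

$$A=\begin{bmatrix}1&1\\-2&-1\end{bmatrix},\qquad C=\operatorname{diag}(0,\gamma).$$

For $\gamma=0$ the system reduces to $\dot x_1=-x_1$. For every $\gamma\ne0$, however small, Theorem 1 gives the limit $\dot x_1=x_1$.

The formal second-moment equations for $\gamma\ne0$ are

$$\dot X_{11}=2X_{11}+2X_{12},\qquad 0=-2X_{11}-X_{12},\qquad 0=\gamma^2X_{22}.$$

They are regular, impulse free and stable. Thus the moment test of [1, Theorem 1], which presupposes solvability [1, Remark 5], does not extend to these systems.

**Example 3:** Let $x_1\in\mathbb R$, $x_2\in\mathbb R^2$ and $e_1=(1,0)^T$. Let $O_\theta$ be the rotation by $\theta\in[0,\pi/4)$, and consider

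$$dx_1=\big(-x_1+\tfrac12e_1^Tx_2\big)dt,\qquad \varepsilon\,dx_2=(e_1x_1-x_2)\,dt+O_\theta x_2\,dw.$$

The noise-free system and the reduced system $\dot{\bar y}=-\bar y$ are stable. The fast equation with $x_1=0$ is almost surely stable throughout this range of $\theta$. For $\theta>0$ we have $F=1/4$.

By Theorem 3, the system is uniformly stable in some moment for $\theta<\pi/6$, and in no moment for $\theta>\pi/6$. At $\theta=\pi/6$, Theorem 2 gives the limit

$$dx_1=-x_1\,dt+\tfrac12x_1(t-)\,d\operatorname{Re}S_t,$$

where $\operatorname{Re}S$ is a symmetric $2/3$-stable process.

## VII. Conclusion

For generic singular Markov jump systems driven by one Wiener process and interpreted through the Itô regularization (2), the angle $\pi/6$ decides whether impulses occur. Below it, the limit is the explicit system (3), which also determines uniform stability in moments of order $p<\kappa$. At the critical angle, in a fixed mode with a single simple critical pair, the impulses form a $2/3$-stable process. Above it, uniform stability generically fails in every moment. Singular blocks $C_{22}$, several Wiener processes and Stratonovich regularizations are not covered by these results.
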